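\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[4]

\begin{document}

\title{The value of ISP competition\\ to a dominant content provider}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the prices that competing Internet service providers (ISPs) charge for sponsored data when a content provider (CP) can revise its sponsorship on all ISPs at once, and can therefore steer users between them. Vyavahare, Manjunath and Nair showed, for two ISPs and CPs that revise one contract at a time, that the monopoly price can survive competition. We remove this restriction and allow any number of ISPs of any sizes. Our main results assume an exogenous user price, logit demand or a Hotelling duopoly, and one CP that is sufficiently more profitable than its rivals and sponsors when indifferent. The monopoly price is then never an equilibrium. Equilibria exist, all of them are mixed, and we give one in closed form for the symmetric duopoly.

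We then determine what competition is worth to the dominant CP. Let $R$ be the revenue of a monopoly ISP, and let sponsorship multiply an ISP's attractiveness by $\lambda$. With $n$ equal ISPs, the CP's expected gain over a ban on sponsorship is $(1+o(1))R(\lambda-1-\ln\lambda)(n-1)/n^2$ in \emph{every} equilibrium, as $(\lambda-1)/n\to0$. With unequal ISPs whose largest share $w$ tends to zero, $w$ replaces $(n-1)/n^2$. Thus, when users are sufficiently sticky, two equal ISPs serve the CP better than any larger number, and as the market fragments the average price returns to the monopoly level. A weaker bound, under separate assumptions, covers other demand systems, subscription fees and several non-competing CPs.
\end{abstract}

\section{Introduction}

Under a sponsored data (or zero-rating) program, a content provider (CP) pays an Internet service provider (ISP) for the bytes that users consume, and those bytes are free to the users. A regulator who reviews such programs has to judge whether competition among ISPs will hold the sponsorship price down. Two arguments point in opposite directions. Each ISP controls the only path to its own subscribers, which suggests that it will price as a monopolist however many rivals it has. But a large CP can move subscribers from an expensive ISP to a cheap one by choosing where to sponsor, which suggests that ISPs will have to bid for its content.

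This paper measures the second effect for a dominant CP. It is always positive, its size is set by the market share of the \emph{largest} ISP, and it vanishes as the ISP market fragments.

\subsection{Previous work}

The extraction of CP surplus by a single ISP is analyzed in \cite{PMN}. Our starting point is the model of Vyavahare, Manjunath and Nair \cite{VMN}, who asked whether a second ISP weakens this extraction. (A journal version is \cite{VNM}; our comparisons are with the arXiv text.) They assume that a CP can reconsider its decision on only one ISP at a time. When one CP is much more profitable than the other, they prove that the monopoly price on both ISPs is an equilibrium \cite[Thm.~3]{VMN}. They also check that, at those prices, no CP wishes to reverse both of its decisions. What their assumption excludes is a CP that responds to a price cut by one ISP by leaving the other. Competing ISPs also appear in \cite{MT}, which is numerical, and in \cite{BMMR}, which allows many ISPs and CPs and considers only pure zero-rating profiles.

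The first argument above is the competitive bottleneck of \cite{Arm}. The second is known as steering \cite{RT}; see \cite{AW} for exclusive contracts. With a continuum of small sellers, platform entry can shift the fee structure against sellers \cite{TLWZ}. Our CP is instead a single large player who accounts for its own effect on subscriptions. Prices that rise with the number of firms are known in markets with captive or searching consumers \cite{Ros,Sta}, and the unraveling behind our bounds resembles Diamond's paradox \cite{Dia}. Our model has no search costs. Competition among suppliers for a place in a retailer's assortment is studied in \cite{HM}. We know of no earlier result that determines the large buyer's gain across all mixed equilibria of the game considered here.

Several of our tools are borrowed. The CP's best response is a form of the revenue-ordered assortment rule \cite{TvR}. Summing the deviation inequalities of all players is the smoothness method of \cite{Rou}. The two-piece duopoly equilibrium is in the spirit of \cite{Shi}.

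\subsection{Preview}

Section~\ref{sec:model} describes the game and the assumptions used in Sections~\ref{sec:br} and~\ref{sec:eq}, chiefly that one CP is dominant. In Section~\ref{sec:br} we show that an ISP can \emph{raid} its rivals, by cutting its price until the CP drops them. As a result,
\begin{itemize}
\item no equilibrium is pure, and in particular the monopoly price is not an equilibrium;
\item a mixed equilibrium exists, and the symmetric duopoly has one in closed form.
\end{itemize}

Section~\ref{sec:eq} contains the main results, which hold in every equilibrium. Let $w$ be the largest baseline market share, and let sponsorship multiply an ISP's attractiveness by $\lambda$.
\begin{itemize}
\item If $w$ is bounded away from one, the CP's expected gain is of order $(\lambda-1)^2w$, for every number of ISPs.
\item As $(\lambda-1)w\to0$, we find the leading constant and the distribution of prices, provided that the ISPs are equal or $w\to0$. Prices are just low enough to make raids by the largest ISP unprofitable.
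\item With equal ISPs and sufficiently sticky users, entry beyond the second ISP raises the average sponsorship price.
\end{itemize}

Section~\ref{sec:gen} gives a weaker bound for a broader model, and Section~\ref{sec:disc} discusses policy and the scope of the results. The proofs are in the appendices.

\section{Model and preliminaries}\label{sec:model}

There are $n\ge2$ ISPs, $m\ge2$ CPs and a unit mass of users. CP~$i$ earns $a_i$ per byte, where $a=a_1>a_2\ge\dots\ge a_m>0$. Users pay an exogenous price $p>0$ per unsponsored byte. The game has three stages.
\begin{enumerate}
\item Each ISP~$j$ posts a sponsorship price $q_j\ge0$ per byte.
\item Each CP chooses \emph{any subset} of the ISPs on which to sponsor.
\item Users choose an ISP and their consumption.
\end{enumerate}
Moves within a stage are simultaneous.

\subsection{User behavior}

We use the consumption model of \cite{VMN}. If $M$ is the set of sponsors on her ISP, a user solves
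\[
\max\Big\{\sum_i\psi(z_i)-p\sum_{i\notin M}z_i\ :\ z\ge0,\ \sum_i z_i\le c\Big\},
\]
where $c>0$ and $\psi$ is continuously differentiable, strictly increasing and strictly concave. Let $\theta^M$ be the solution and $u^M$ the value. Write $\theta^S=\theta_1^{\{1\}}$, $\theta^N=\theta_1^{\emptyset}$ and $\Delta=u^{\{1\}}-u^\emptyset$.

\begin{lemma}\label{lem:cons}
We have $\Delta>0$ and $\theta^N<\theta^S$. For every $M$, $\theta_1^M\le\theta^S$, and $\theta_i^M>0$ for $i\in M$.
\end{lemma}

ISP~$j$ has a baseline share $w_j>0$, with $\sum_jw_j=1$. Let $w=\max_jw_j$ and $w(A)=\sum_{j\in A}w_j$. The parameter $t>0$ measures user stickiness, and $\bar\Delta=u^{\{1,\dots,m\}}-u^\emptyset$. Given the sponsor sets $M_j$, the market shares $x_j$ follow one of two models.

\emph{Logit.} Here $x_j$ is proportional to $w_je^{u^{M_j}/t}$. Set $\lambda=e^{\Delta/t}$ and $\Lambda=e^{\bar\Delta/t}$.

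\emph{Hotelling}, as in \cite{VMN}. Here $n=2$, $w_1=w_2=1/2$, $t>\bar\Delta$ and $x_1=(t+u^{M_1}-u^{M_2})/(2t)$. Set $\lambda=(t+\Delta)/(t-\Delta)$ and $\Lambda=t/(t-\bar\Delta)$.

In both models $w_j/\Lambda\le x_j\le\Lambda w_j$ and $1<\lambda\le\Lambda^2$. If only CP~1 sponsors, then $x_j$ is proportional to $\lambda w_j$ where it sponsors and to $w_j$ elsewhere. We write
\[
\eps=\lambda-1,\qquad \kappa=\eps/\lambda,\qquad \delta=\eps w,\qquad\eta=\eps^2w.
\]

\subsection{CP behavior}

CP~$i$ maximizes $\sum_jx_j(a_i-q_j\ind{i\in M_j})\theta_i^{M_j}$. Let $\bar v=a(\theta^S-\theta^N)$ and $L=c\max(p,a_2)$. Until Section~\ref{sec:gen} we assume that CP~1 is dominant in the following sense.

\begin{assumption}\label{as:dom}
$\bar v>\Lambda^4L$.
\end{assumption}

This holds when $a$ is large and $a_2/a$ is small, which is the regime of \cite[Thm.~3]{VMN}. As $t\to\infty$ it reduces to $\bar v>L$.

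The monopoly price $q^M=\bar v/\theta^S$ makes CP~1 indifferent to being the sole sponsor on a captive user base. We describe a price by its \emph{discount}
\[
v_j=\theta^S(q^M-q_j)\in(-\infty,\bar v].
\]
This is what CP~1 gains per user of ISP~$j$ by being the sole sponsor there. In the \emph{reduced game}, only CP~1 may sponsor. Its \emph{rent}, meaning its gain over a ban on sponsorship, is then
\[
V=\max_{A}\frac{\lambda\sum_{j\in A}w_jv_j}{1+\eps w(A)}.
\]

\begin{lemma}\label{lem:thr}
The number $T=\kappa V\in[0,\kappa\bar v]$ is the unique root of
\begin{equation}\label{eq:T}
T=\eps\sum_jw_j(v_j-T)^+,
\end{equation}
and $A=\{j:v_j\ge T\}$ is the largest optimal set. Also $V\ge\sum_jw_jv_j^+$. Let $T_{-j}$ be the root of \eqref{eq:T} with the $j$th term omitted. Then $j\in A$ if and only if $v_j\ge T_{-j}$. Moreover $0\le T-T_{-j}\le\eps w_jv_j^+$, and $T=T_{-j}$ when $v_j\le T_{-j}$.
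\end{lemma}

When all prices exceed $a_2$, and throughout the reduced game, we assume that CP~1 picks this largest set. That is, it sponsors when indifferent. This choice maximizes total ISP revenue, in line with the ISP-favorable selection in \cite{VMN}. We call the ISPs in $A$ \emph{kept} and the others \emph{dropped}.

\subsection{ISP behavior}

ISPs maximize expected revenue. An \emph{equilibrium} is a subgame perfect equilibrium with the tie-breaking rule above. ISPs may randomize, independently of each other, and no symmetry is imposed.

\begin{lemma}\label{lem:red}
In any equilibrium, all prices exceed $a_2$ and only CP~1 sponsors. The full game and the reduced game have the same equilibrium price distributions.
\end{lemma}

We therefore work in the reduced game. A kept ISP earns $R-v_j$ per user and a dropped ISP earns $b$, where
\[
R=\bar v+p(c-\theta^S),\qquad b=p\sum_i\theta_i^\emptyset .
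\]
Thus $R$ is the monopoly revenue. Assumption~\ref{as:dom} gives $b\le L<\bar v\le R$ and $\kappa R\le\kappa\bar v+L<\bar v$. Define
\[
Z=1-w(A),\qquad Q=\frac1{1-\kappa Z},\qquad \Gamma=R-\frac b\lambda .
\]
Then $1\le Q\le1+\eps Z\le\lambda$ and $\Gamma>\kappa R$. The revenue of ISP~$j$ is $w_jU_j$, where
\begin{equation}\label{eq:U}
U_j=(R-\ell_j)Q,\qquad \ell_j=\begin{cases}v_j,&j\in A,\\ \Gamma,&j\notin A.\end{cases}
\end{equation}
Total ISP revenue is
\begin{equation}\label{eq:tot}
\sum_jw_jU_j=RQ-V-\Gamma ZQ=R-V-gZQ,
\end{equation}
where $g=(R-b)/\lambda>0$.

We fix the primitives $m,a_1,\dots,a_m,p,c,\psi$, and let $n$, the shares $w_j$ and $t$ vary subject to Assumption~\ref{as:dom}. The letter $C$ denotes positive constants that depend only on the primitives. In particular $\lambda\le C$ and $1/g\le C$. The symbol $o(1)$ refers to $\delta\to0$, \emph{uniformly} over all markets and all equilibria.

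\section{ISP's best response}\label{sec:br}

An ISP gains by raising its discount to the level at which it is kept, and it loses little by raising it slightly further.

\begin{lemma}\label{lem:raise}
Fix the discounts of the rivals of ISP~$j$. Then $U_j$ is constant for $v_j<T_{-j}$, jumps up by at least $g$ at $v_j=T_{-j}$, and falls at rate at most $\lambda$ thereafter. Consequently, in any equilibrium and for all $\xi>0$,
\begin{equation}\label{eq:miss}
\Pb(T-\xi\le v_j<T)\le\lambda\xi/g .
\end{equation}
\end{lemma}

A larger discount can also cause rivals to be dropped. At the monopoly price this effect is decisive. CP~1 earns no rent on any ISP, so after an arbitrarily small cut by one ISP it drops all the others, in order to push their users to that ISP.

\begin{theorem}\label{thm:exist}
\textbf{[Existence]} Under Assumption~\ref{as:dom}, an equilibrium exists, and there is no equilibrium with deterministic prices.
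\end{theorem}

The stability of the monopoly price in \cite{VMN} thus depends on CPs revising one contract at a time. The next result shows what can replace it in the duopoly studied there.

\begin{theorem}\label{thm:duo}
\textbf{[Duopoly]} Let Assumption~\ref{as:dom} hold, with $n=2$ and equal shares. Put $\chi=\eps/(2+\eps)$, which equals $\Delta/t$ in the Hotelling model, and $b'=(1-\chi)b$. There is a unique $v_*\in(0,\chi R)$ for which the two formulas
\[
F_2(v)=\begin{cases}\dfrac{v-\chi v_*}{\chi(\chi R-v)},&\chi v_*\le v\le v_*,\\[2ex]
\dfrac{R-b'-v_*}{R-b'-\chi v},&v_*\le v\le v_*/\chi,\end{cases}
\]
agree at $v_*$, and $v_*\le\chi^2R$. It is an equilibrium for both ISPs to draw their discounts from the distribution function $F_2$. Each ISP earns $(R-v_*)/2$.
\end{theorem}

Discounts above $v_*$ are raids, which may displace the rival. Discounts below $v_*$ are defensive, and only protect against raids. In the next section we show that this division governs all equilibria when $\delta$ is small.

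\section{Equilibrium surplus and prices}\label{sec:eq}

\subsection{Surplus}

Our first estimate holds for every market, with no limit taken.

\begin{theorem}\label{thm:order}
\textbf{[Order of the rent]} Under Assumption~\ref{as:dom}, every equilibrium satisfies
\[
C^{-1}(1-w)^2\eps^2w\le\E V\le C\eps^2w,\qquad \E Z\le C\eps^2w .
\]
Expected total ISP revenue is at least $R-C\eps^2w$.
\end{theorem}

Competition always leaves the CP a positive rent. The rent is of second order in user mobility, and of first order in the size of the largest ISP. The weaker CPs get little relief: all but an expected fraction $C\eps^2w$ of the users consume exactly as they would under a monopoly ISP.

\subsection{The limiting law}

Let $\varphi(\lambda)=\lambda-1-\ln\lambda$, and let $\Xi$ be uniform on $[0,1]$.

\begin{theorem}\label{thm:main}
\textbf{[Value of competition]} Under Assumption~\ref{as:dom}, the following hold in every equilibrium as $(\lambda-1)w\to0$.
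\begin{enumerate}
\item For arbitrary shares,
\[
(1-w)^2-o(1)\le\frac{\E V}{Rw\,\varphi(\lambda)}\le1-w+o(1).
\]
In particular, $\E V\sim Rw\,\varphi(\lambda)$ as $w\to0$.
\item For $n$ equal ISPs,
\[
\E V=(1+o(1))\,\frac{n-1}{n^2}\,R\,(\lambda-1-\ln\lambda).
\]
\item Suppose that the shares are equal or that $w\to0$, and draw ISP~$j$ with probability $w_j$. The law of its discount is within Wasserstein-1 distance $o(\eps^2w)$ of the law of
\[
\kappa R\,w(1-w)\big(\eps-\ln(1+\eps\Xi)\big).
\]
\end{enumerate}
Statements 1 and 2 also hold with the mean discount $\sum_jw_j\E v_j$ in place of $\E V$.
\end{theorem}

The theorem covers both a fixed number of ISPs with increasingly sticky users and a fragmenting market with fixed stickiness. For the Hotelling duopoly it gives $\E V\sim\frac12R(\Delta/t)^2$ as $t\to\infty$.

The reason for the law is as follows. Defensive discounts must be large enough to deter raids, since otherwise the largest ISP would raid for certain. They cannot be larger than that, since otherwise raids would be too rare to justify them. A raid by a small ISP is cheap to deter, because the CP will not give up much of its other business for that ISP's users. Adding ISPs therefore weakens the only threat that holds prices down.

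\begin{corollary}\label{cor:entry}
Consider the logit model under Assumption~\ref{as:dom}.
\begin{enumerate}
\item For each $n_0$ there is $t_0$ with the following property. If $t\ge t_0$, $2\le n\le n_0$ and $n'>n$, then every equilibrium with $n$ equal ISPs has a higher expected rent, and a lower mean price, than every equilibrium with $n'$ equal ISPs.
\item Fix $t$, and let two of $n$ equal ISPs merge into one with share $2/n$. For any equilibria before and after, the merger multiplies the expected rent by a factor that tends to $2$ as $n\to\infty$.
\end{enumerate}
\end{corollary}

\section{General demand and several large CPs}\label{sec:gen}

The disappearance of the rent is not special to logit demand, to a fixed retail price or to a single sponsor. In this section we drop Assumption~\ref{as:dom} and consider $m\ge1$ large CPs whose contents do not compete.

ISP~$j$ chooses a retail plan $f_j$ from a compact metric space, together with a discount $v_{ij}\in[0,\bar v_i]$ for each CP~$i$, where $\bar v_i>0$. The shares $x_j(f,M_1,\dots,M_n)$ sum to one. CP~$i$ has rent $V_i=\sum_{j:i\in M_j}x_jv_{ij}$. ISP~$j$ earns
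\[
r_j(f_j)-\sum_{i\in M_j}v_{ij}-\sum_{i\notin M_j}G_i
\]
per user, and we assume that this always lies in $[0,R]$. Here $G_i$ is the surplus that the sponsorship of CP~$i$ creates for it and the ISP. Both $x_j$ and $r_j$ are continuous in the plans. Let $x_j^*(f)$ be the shares when every CP sponsors everywhere. We assume:
\begin{itemize}
\item[(H1)] If all CPs sponsor on ISP~$j$, then $x_j\ge x_j^*$.
\item[(H2)] For each $f$, universal sponsorship maximizes the joint profit $\sum_jx_j(r_j-\sum_{i\notin M_j}G_i)$.
\item[(H3)] There are $d_k>0$ and $\beta\in(0,1)$ such that always $x_k\ge d_k/\beta$. When a CP starts to sponsor on ISP~$j$, each rival $k$ loses at most $d_k$ times the new share of $j$.
\end{itemize}
The CPs may play any correlated equilibrium in each subgame, with any tie-breaking.

\begin{theorem}\label{thm:gen}
Under (H1)--(H3), an equilibrium in this sense exists. With $d=\max_kd_k$, every such equilibrium satisfies
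\[
\sum_i\E V_i\le\frac{mR\,d\ln(e/d)}{(1-\beta)^3}.
\]
\end{theorem}

As an example, take the $n$-firm Hotelling (spokes) shares \cite{CR},
\[
x_j=\frac1n+\frac{\sum_k(u_j-u_k)}{n(n-1)t},\qquad u_j=\sum_{i\in M_j}\Delta_i-f_j.
\]
Let $f_j$ be a subscription fee in a common interval of length $t/4$, and let $r_j-f_j$ be a common constant. If $0\le\Delta_i\le G_i$ and $\sum_i\Delta_i\le t/8$, then (H1)--(H3) hold with $d_k=1/(5(n-1))$ and $\beta=16/25$. The total rent is therefore $O(mR\ln n/n)$.

\section{Policy implications and discussion}\label{sec:disc}

The qualitative warning of \cite{VMN} survives the removal of its restriction on CPs, but for a different reason. Steering does break the monopoly price. However, when users are sticky or ISPs are small, it returns only a small part of the surplus. In our model, ISP entry is therefore no substitute for rules on sponsorship. In the limits covered by Corollary~\ref{cor:entry}, entry moves the price the wrong way.

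The relevant statistic is also not the usual one. In a fragmented market, the leading term of the rent depends on the largest share alone. Markets with very different Herfindahl indices give the CP asymptotically the same rent if their largest ISPs have the same size. These conclusions concern sponsorship prices only. They do not say that concentration benefits users, whose price is fixed in the main model.

Our results have three limitations. We do not treat competing CPs of comparable profitability, which is the regime of \cite[Thm.~4]{VMN}. For unequal shares with $w$ not small, Theorem~\ref{thm:main} brackets the constant but does not determine it. Finally, we do not claim that the equilibrium is unique.

\appendices

\section{Proofs of results in Section~\ref{sec:model}}

\subsection{Proof of Lemma~\ref{lem:cons}}

Let $\nu^M$ be the multiplier of the capacity constraint. The consumption of CP~$i$ maximizes $\psi(z)-(\nu^M+p\ind{i\notin M})z$ over $z\ge0$. If $M\ne\emptyset$, the constraint binds, and the sponsors receive equal amounts that strictly exceed those of the other CPs. Hence sponsors receive at least $c/m$, and $\theta^S>c/m$. A non-sponsor never receives more than $c/m$, so $\theta^N<\theta^S$.

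Suppose that $1\in M$ and $\theta_1^M>\theta^S$. Then $\nu^M<\nu^{\{1\}}$, so every CP receives at least as much under $M$ as under $\{1\}$. This violates the capacity constraint. Finally, the objective under $\{1\}$ is pointwise at least that under $\emptyset$, and its unique maximizer is different. Hence $\Delta>0$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:thr}}

Since $\eps V=\lambda T$, the definition of $V$ says that $\lambda\sum_{j\in A}w_j(v_j-T)\le V$ for all $A$, with equality exactly for the optimal sets. This gives \eqref{eq:T} and the largest optimal set. Taking $A=\{j:v_j>0\}$ gives $V\ge\sum_jw_jv_j^+$, and clearly $0\le V\le\bar v$.

The function $y\mapsto y-\eps\sum_jw_j(v_j-y)^+$ increases with slope at least one, so its root is unique. Omitting the $j$th term raises it by at most $\eps w_jv_j^+$ on $y\ge0$, and does not change it on $y\ge v_j$. The remaining claims follow. \hfill$\square$

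\subsection{Proof of Lemma~\ref{lem:red}}

Suppose that CP~$i\ge2$ sponsors on some ISP with $q_j>a_i$. Let it withdraw from all such ISPs. Its profit per user on them changes from negative to nonnegative. On the other ISPs its profit per user is nonnegative and unchanged, and their shares do not fall. This is a strict gain whatever the other CPs do. Hence only CP~1 can sponsor at a price above $a_2$.

Let ISP~$j$ post a discount $v_j$ slightly above $(1-\Lambda^{-2})\bar v$. Its price exceeds $a_2$, because $\Lambda^{-2}\bar v>L\ge a_2\theta^S$. By Lemma~\ref{lem:cons}, CP~1 earns at most $a\theta^N+\bar v$ per user on any ISP. Suppose that sponsoring on $j$ changes the share of $j$ from $x_j$ to $x_j'\le\Lambda^2x_j$. The gain of CP~1 is at least $x_j'v_j-(x_j'-x_j)\bar v>0$. So CP~1 sponsors on $j$ in every continuation equilibrium, and $j$ earns at least $(w_j/\Lambda)(\bar v-v_j)$. By Assumption~\ref{as:dom}, this exceeds $\Lambda w_jL$ when $v_j$ is close enough to $(1-\Lambda^{-2})\bar v$.

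A price at most $a_2$ earns at most $\Lambda w_jL$, and is therefore strictly dominated. The same argument applies in the reduced game. The two games have equal payoffs when all prices exceed $a_2$. The other subgames are finite, so they have equilibria, and any measurable selection of these may be used. \hfill$\square$

\section{Proofs of Lemma~\ref{lem:raise} and Theorem~\ref{thm:exist}}

\textbf{[Lemma~\ref{lem:raise}]} While $v_j<T_{-j}$, the threshold $T=T_{-j}$ and the set $A$ are fixed, and $U_j=b/(1+\eps w(A))$. By \eqref{eq:T}, $T\le\eps w(A)(R-T)$, so $R-T\ge R/(1+\eps w(A))$. At $v_j=T_{-j}$ we have $U_j\ge R-T$, which is a jump of at least $g$. Beyond this point $T$, $Z$ and $Q$ are nondecreasing in $v_j$, and $Q\le\lambda$. Hence $U_j$ falls at rate at most $\lambda$.

Now let ISP~$j$ replace $v_j$ by $\min(v_j+\xi,\bar v)$. Since $T<\bar v$, its expected gain is at least $g\Pb(T-\xi\le v_j<T)-\lambda\xi$. This proves \eqref{eq:miss}. \hfill$\square$

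\textbf{[Theorem~\ref{thm:exist}]} By Lemma~\ref{lem:raise}, a negative discount is never better than zero. It suffices to find an equilibrium on $[0,\bar v]^n$.

We use the following result, which combines \cite[Prop.~5.1, Cor.~5.2]{Ren} with \cite{MP}. A game with compact metric action sets and bounded measurable payoffs has a mixed equilibrium if the sum of the payoffs is upper semicontinuous and the game is uniformly payoff secure. The latter means that for each action $v_j$ and $\xi>0$ there is $v_j'$ such that, for every $v_{-j}$, the payoff of $v_j'$ throughout some neighborhood of $v_{-j}$ is at least the payoff at $(v_j,v_{-j})$ minus $\xi$.

Since $T$ is continuous, a dropped ISP stays dropped under small perturbations. So $Z$ cannot fall locally, and \eqref{eq:tot} is upper semicontinuous. For security, take $v_j'=\min(v_j+\xi/\lambda,\bar v)$. If $v_j<T_{-j}$, then $U_j(v_j,\cdot)$ has a local minimum at $v_{-j}$. If $v_j\ge T_{-j}$, then $v_j'>T_{-j}$, and $U_j(v_j',\cdot)$ has a local minimum at $v_{-j}$. Lemma~\ref{lem:raise} gives $U_j(v_j',\cdot)\ge U_j(v_j,\cdot)-\xi$ everywhere, so security holds in both cases.

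Suppose that an equilibrium is pure. By Lemma~\ref{lem:raise} no ISP is dropped, so $U_j=R-v_j$. Posting $T_{-j}$ yields at least $R-T$. Hence $v_j=T$ for all $j$, and \eqref{eq:T} gives $T=0$. But then a small discount $\xi>0$ by ISP~$j$ causes all its rivals to be dropped. It yields $(R-\xi)/(1-\kappa(1-w_j))>R$, a contradiction. \hfill$\square$

\section{Proof of Theorem~\ref{thm:duo}}

Note that $R-b'>\chi R$. As $v_*$ runs over $(0,\chi R)$, the first formula evaluated at $v_*$ increases from $0$ to $\infty$. The second decreases from $1$ and stays positive. So they meet once, at a value below one, which gives $v_*\le\chi^2R$. Thus $F_2$ is a continuous distribution function whose support lies below $\chi R<\bar v$.

In the duopoly, $T_{-j}$ is $\chi$ times the positive part of the rival's discount. By \eqref{eq:U}, a discount $v$ yields
\[
b'+(R-b'-v)F_2(v/\chi)+\chi(R-v)F_2(\chi v).
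\]
Substitution shows that this equals $R-v_*$ on both pieces of the support. Below $\chi^2v_*$ it equals $b'$. On $[\chi^2v_*,\chi v_*]$ it equals
\[
b'+\frac{R-b'-v}{\chi^2R-v}\cdot\frac{v-\chi^2v_*}{\chi},
\]
which is increasing. For $v_*/\chi\le v\le\min(v_*/\chi^2,\bar v)$ it equals
\[
R-v+\chi(R-b'-v_*)\frac{R-v}{R-b'-\chi^2v},
\]
which is decreasing. For larger $v$ it equals $(1+\chi)(R-v)$, which is also decreasing. The payoff is continuous in $v$, so it is maximized on the support. \hfill$\square$

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

\textbf{[Upper bounds]} Let
\[
\sigma=\inf_{s\ge0}\{s+R\,\Pb(T>s)\}.
\]
Since $T\le\bar v$, we may restrict to $s\le\bar v$. An ISP that deviates to the constant discount $s$ is kept whenever the original threshold is at most $s$. Hence $\E U_j\ge R-\sigma$. Almost every discount used in equilibrium earns the equilibrium payoff, so
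\begin{equation}\label{eq:guar}
\E[U_j\mid v_j]\ge R-\sigma\quad\text{a.s.}
\end{equation}
Summing with weights $w_j$ and using \eqref{eq:tot},
\begin{equation}\label{eq:smooth}
\E V+g\,\E Z\le\sigma .
\end{equation}

Next we bound the fluctuations of $T$. By \eqref{eq:U}, $U_j\le R-\ell_j+\eps RZ$, and $\ell_j\ge(\Gamma/R)v_j^+\ge v_j^+/C$. Put $\zeta_j=\E[Z\mid v_j]-\E Z$. Then \eqref{eq:guar} and \eqref{eq:smooth} give
\[
v_j^+\le C(\sigma+\eps|\zeta_j|).
\]
The discounts are independent, so the $\zeta_j$ are the orthogonal projections of $Z-\E Z$ on mutually orthogonal subspaces. Therefore
\[
\sum_j\E\zeta_j^2\le\Var Z\le\E Z\le C\sigma .
\]
Using $\sum_jw_j^2\le w$ and $w_j\le w$, we obtain
\begin{equation}\label{eq:second}
\eps^2\sum_jw_j^2\,\E(v_j^+)^2\le C(\eta\sigma^2+\eta^2\sigma).
\end{equation}

The Efron--Stein inequality \cite[Thm.~3.1]{BLM} gives $\Var T\le\sum_j\E(T-T_{-j})^2$, because $T_{-j}$ does not depend on $v_j$. By Lemma~\ref{lem:thr}, $\Var T$ is thus bounded by \eqref{eq:second}. Take $s=\E T+(R\Var T)^{1/3}$ in the definition of $\sigma$. Chebyshev's inequality and $\E T=\kappa\E V\le\kappa\sigma$ give
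\[
\sigma\le\kappa\sigma+C(\eta\sigma^2+\eta^2\sigma)^{1/3}.
\]
As $1-\kappa=1/\lambda\ge1/C$, it follows that
\begin{equation}\label{eq:sigma}
\sigma\le C\eta .
\end{equation}
Now \eqref{eq:guar} and \eqref{eq:smooth} give the stated bounds on revenue, $\E V$ and $\E Z$.

\textbf{[Lower bound]} Write $\E V=\alpha\eta(1-w)^2$, and let $w_i=w$. Markov's inequality gives $\sigma\le2\sqrt{R\kappa\E V}$. By \eqref{eq:smooth},
\[
\E U_i\le R+\eps R\,\E Z\le R+C\sqrt\alpha\,\eps(1-w).
\]
Let $i$ deviate to $h=\kappa R(1-w)/4$, and mark the resulting quantities with primes. ISP~$i$ is dropped with probability at most $\E T/h\le C\alpha\eps(1-w)$.

By Lemma~\ref{lem:thr}, $T'\ge\kappa wh$. The rivals with discounts at least $\kappa wh$ have expected weight at most $\E V/(\kappa wh)\le C\alpha(1-w)$. All other rivals are dropped, so $\E Z'\ge(1-w)(1-C\alpha)$. Since $Q'\ge1+\kappa Z'$ and $h\le R/4$,
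\begin{align*}
\E U_i'&\ge R-h+\tfrac34\kappa R\,\E Z'-\lambda R\,\Pb(i\text{ is dropped})\\
&\ge R+\tfrac12\kappa R(1-w)-C\alpha\eps(1-w).
\end{align*}
The deviation is not profitable, so $\alpha+\sqrt\alpha\ge1/C$. This proves the lower bound. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:entry}}

We use the notation and estimates of Appendix~\ref{app:order}. Note that $\eta\le C\delta$ and $\eta/\kappa\le C\delta$. A negative discount yields at most $b$, which is less than $R-\sigma$ for small $\delta$. So we may assume that $v_j\ge0$ almost surely. Rescale by setting
\[
y_j=\frac{v_j}\eta,\qquad X_j=\eps w_jy_j=\frac{w_j}{w}\cdot\frac{v_j}{\eps}.
\]
By \eqref{eq:second}, \eqref{eq:sigma} and Lemma~\ref{lem:thr},
\begin{equation}\label{eq:mom}
\sum_j\E X_j^2\le C\eta,\qquad \mu:=\sum_jw_j\E y_j\le\frac{\E V}\eta\le C .
\end{equation}
For $y\ge0$, define
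\begin{align*}
F(y)&=\sum_jw_j\Pb(y_j\le y),\\
\hat\Phi(y)&=y-\eps\sum_jw_j(y_j-y)^+,\\
\Phi(y)&=\E\hat\Phi(y)=y-\eps\int_y^\infty(1-F).
\end{align*}
The root of $\hat\Phi$ is $T/\eta$. Let $\hat\Phi_{-k}$ omit the $k$th term. If ISP~$k$ posts $\eta y$, it is dropped exactly when $\hat\Phi_{-k}(y)<0$.

We have $\Phi'=\lambda-\eps F\ge1$ almost everywhere, and $y-C\le\Phi(y)\le y$. So $\Phi^{-1}$ is defined and 1-Lipschitz on $[0,\infty)$. Put
\[
B=\frac{R(1-w)}\lambda,\qquad H(y)=\min\Big\{1,\frac{\Phi(y)^+}B\Big\}.
\]
Then $H$ is the distribution function of $\Phi^{-1}(B\Xi)$, and $H(y)=1$ for $y\ge C$. Let $I=\int_0^\infty(1-H)$ be its mean.

In Steps 1 and 2, $d\in(0,1)$ is fixed while $\delta\to0$, and then $d\to0$. The $o(\cdot)$ terms may depend on $d$, but the constants $C$ do not.

\subsection*{Step 1: Discounts are large enough to deter raids}

We claim that if $w_i=w$, then uniformly in $y\ge0$,
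\begin{equation}\label{eq:deter}
\sum_{k\ne i}w_k\Pb(y_k\le y)\le(1-w)H(y)+o(1).
\end{equation}
The left side is at most $1-w$. So it suffices to bound it by $\lambda X/R+o(1)$, where $X=\Phi(y)^++d$. We may assume that $X<R/\lambda$, and hence that $y\le C$.

Let $i$ deviate to $h=\eps X<\kappa R$. The value of $\hat\Phi(y)$ becomes
\[
\hat\Phi_{-i}(y)-(X-\delta y)^+\le\hat\Phi(y)-\Phi(y)+X_i-d+C\delta .
\]
By \eqref{eq:mom}, both $\hat\Phi(y)-\Phi(y)$ and $X_i$ have second moment at most $C\eta$. So the new value is negative with probability $1-o(1)$. In that case every $k\ne i$ with $y_k\le y$ is dropped. Hence $\E Z'$ is at least the left side of \eqref{eq:deter} minus $o(1)$.

ISP~$i$ itself is dropped with probability at most $\E T/h\le C\eta/d$. By Jensen's inequality and the equilibrium condition,
\[
\frac{R-h}{1-\kappa\E Z'}-\frac{C\eta}d\le\E U_i'\le\E U_i\le R+C\eta .
\]
It follows that $\E Z'\le h/(\kappa R)+C\delta/d=\lambda X/R+o(1)$, as claimed.

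\subsection*{Step 2: Discounts are no larger than necessary}

We claim that
\begin{equation}\label{eq:upper}
\E V/\eta\le I+o(1).
\end{equation}
Call $j$ a raider if $X_j>d$, and let $K$ be the number of raiders. By \eqref{eq:mom} and independence,
\[
\E K\le C\eta/d^2,\qquad \E[K(K-1)]\le(\E K)^2=o(\eta).
\]

\emph{(a) A high threshold needs a single large discount.} Uniformly in $k$ and $y\ge0$, with probability $1-o(\eta)$,
\begin{equation}\label{eq:jump}
\hat\Phi_{-k}(y)\ge\Phi(y)-d-\max_{j\ne k}X_j .
\end{equation}
To see this, let $\gamma=\eta^{1/8}$ and
\[
S=\sum_j\eps w_j(y_j-y)^+\ind{X_j\le\gamma}.
\]
The terms are independent, lie in $[0,\gamma]$, and have total second moment at most $C\eta$. Hence $\E(S-\E S)^4\le C\eta^2+C\gamma^2\eta=o(\eta)$. Since $\E S\le y-\Phi(y)$, we have $S\le y-\Phi(y)+d$ with probability $1-o(\eta)$. The probability that two indices have $X_j>\gamma$ is at most $(C\eta/\gamma^2)^2=o(\eta)$. Outside these exceptional events, \eqref{eq:jump} holds.

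\emph{(b) A randomized deviation.} Let $\Xi$ be independent of all discounts, and put $Y=\Phi^{-1}(2d+B\Xi)$. Then $Y\le C$ and $\E Y\le I+2d$. For small $\delta$, the discount $\eta Y$ is feasible. Let $D_k$ be the event that ISP~$k$ is dropped when it alone deviates to $\eta Y$.

Apply \eqref{eq:jump} conditionally on $\Xi$. Up to probability $o(\eta)$, the event $D_k$ requires some $j\ne k$ with $X_j>d+B\Xi$. Given the discounts, this has probability at most $\ind{X_j>d}\min(1,X_j/B)$ for each $j$.

We have $w_j(1-w_j)\le w(1-w)$ for every $j$, since every ISP other than a fixed largest one has $w_j\le\min(w,1-w)$. Therefore
\[
(1-w_j)\min\Big(1,\frac{X_j}B\Big)\le\rho_j:=\min\Big(1,\frac{v_j}{\kappa R}\Big).
\]
Let $Q$ and $Z$ continue to refer to the equilibrium profile. Summing over $k$ gives
\begin{equation}\label{eq:drop}
\sum_kw_k\E[Q\mathbf 1_{D_k}]\le\sum_j\E[Q\rho_j\ind{X_j>d}]+o(\eta).
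\end{equation}

\emph{(c) Raids must pay for themselves.} We always have $\ell_j\ge\kappa R\rho_j$, so
\[
U_j\le R(1-\kappa\rho_j)Q=R+\kappa R(Z-\rho_j)Q .
\]
By \eqref{eq:guar}, $\E[(\rho_j-Z)Q\mid v_j]\le\sigma/(\kappa R)\le C\delta$. The sum on the right of \eqref{eq:drop} is therefore at most $\E[KZQ]+C\delta\,\E K$. Using $K\le1+K(K-1)$, we conclude that
\begin{equation}\label{eq:pay}
\sum_kw_k\E[Q\mathbf 1_{D_k}]\le\E[ZQ]+o(\eta).
\end{equation}
Thus, on average over $k$, the deviation is no riskier than equilibrium play.

\emph{(d) The deviation readmits few rivals.} Let $Z_k'$ and $Q_k'$ refer to the deviation of $k$. The new threshold is at least $T_{-k}\ge T-\eta X_k$. Hence
\begin{align*}
(Z-Z_k')^+\le{}&w_k\ind{k\notin A}+\ind{X_k>d}\\
&+\sum_lw_l\ind{T-\eta d\le v_l<T}.
\end{align*}
By \eqref{eq:miss}, the last sum has mean at most $Cd\eta$. As a function of $Z$, $Q$ is increasing with slope at most $\eps\lambda$. So
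\begin{align}
\sum_kw_k\E(Q-Q_k')^+&\le C\eps\,(w\E Z+w\E K+d\eta)\notag\\
&\le Cd\eta+o(\eta).\label{eq:readmit}
\end{align}

\emph{(e) Summing the deviations.} By \eqref{eq:U}, the deviation yields
\[
U_k'\ge(R-\eta Y-\Gamma\mathbf 1_{D_k})Q-R(Q-Q_k')^+ .
\]
Sum the inequalities $\E U_k\ge\E U_k'$ with weights $w_k$. Use \eqref{eq:tot} on the left, and \eqref{eq:pay} and \eqref{eq:readmit} on the right. The terms $R\,\E Q$ and $\Gamma\,\E[ZQ]$ cancel, leaving
\[
\E V\le\eta(I+2d)\,\E Q+Cd\eta+o(\eta).
\]
Since $\E Q\le1+\eps\E Z=1+o(1)$, this proves \eqref{eq:upper}.

\subsection*{Step 3: Solving for the distribution}

By \eqref{eq:deter}, $1-F\ge(1-w)(1-H)-o(1)$. Integrate over the bounded interval on which $H<1$, and use \eqref{eq:mom} and \eqref{eq:upper}. This gives
\begin{equation}\label{eq:sand}
(1-w)I-o(1)\le\mu\le\E V/\eta\le I+o(1).
\end{equation}
If the shares are equal, averaging \eqref{eq:deter} over $i$ gives $F\le H+o(1)$. The factor $1-w$ in \eqref{eq:sand} can then be removed.

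In general $F-H\le w+o(1)$, and $F-H\le0$ for $y\ge C$. Therefore
\[
\int_0^\infty|F-H|=2\int_0^\infty(F-H)^++\mu-I\le Cw+o(1),
\]
and this integral is $o(1)$ for equal shares. In all cases $\eps\int|F-H|=o(1)$.

Let $y(s)=\Phi^{-1}(Bs)$ for $s\in[0,1]$. Since $H=1$ beyond $y(1)$,
\[
y(1)-B=\eps\int_{y(1)}^\infty(H-F)=o(1).
\]
On $[y(0),y(1)]$ we have $BH'=\lambda-\eps F$ almost everywhere, and $\lambda-\eps H\ge1$. A change of variables gives
\[
\int_s^1\frac{B\,du}{\lambda-\eps u}=\int_{y(s)}^{y(1)}\frac{\lambda-\eps F}{\lambda-\eps H}\,dy=y(1)-y(s)+o(1).
\]
So, uniformly in $s$,
\begin{equation}\label{eq:quant}
y(s)=B\Big(1-\frac{\ln(\lambda-\eps s)}\eps\Big)+o(1).
\end{equation}
Since $\int_0^1\ln(\lambda-\eps s)\,ds=(\lambda\ln\lambda-\eps)/\eps$, we obtain
\[
I=\int_0^1y(s)\,ds=R(1-w)\frac{\varphi(\lambda)}{\eps^2}+o(1).
\]
The ratio $\varphi(\lambda)/\eps^2$ lies in $[1/C,1/2]$. Hence \eqref{eq:sand} gives statements 1 and 2, both for $\E V$ and for the mean discount $\eta\mu$.

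The Wasserstein-1 distance between $F$ and $H$ is $\int|F-H|$, which is $o(1)$ under the hypothesis of statement 3. That statement follows from \eqref{eq:quant}, on multiplying by $\eta$ and substituting $s=1-\Xi$. \hfill$\square$

\textbf{[Corollary~\ref{cor:entry}]} As $t\to\infty$, we have $\delta\le\eps\to0$ uniformly in the number of ISPs. The sequence $(n-1)/n^2$ is strictly decreasing for $n\ge2$, and the mean price is $q^M-\sum_jw_j\E v_j/\theta^S$. So the first claim follows from statement 2. The second follows from statement 1, with $w=1/n$ and $w=2/n$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:gen}}

\textbf{[Existence]} By \cite{SZ}, consider a game on compact metric action sets whose payoff correspondence is bounded and upper hemicontinuous, with nonempty compact convex values. Some measurable selection of this correspondence has a mixed equilibrium. The ISP payoffs from correlated equilibria of the finite CP subgames form such a correspondence.

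\textbf{[Bound]} Let $Y_i=\sum_kd_kv_{ik}$. By (H3), CP~$i$ gets at least $Y_i/\beta$ by sponsoring everywhere, so $\E Y_i\le\beta\E V_i$. Also $\sum_kd_k\le\beta$, so $Y_i<\bar v_i$. If $v_{ij}>\sum_{k\ne j}d_kv_{ik}$, then (H3) shows that adding ISP~$j$ strictly benefits CP~$i$, whatever else is chosen.

Fix numbers $s_i\ge0$. Let ISP~$j$ keep its random plan and post the discounts $\min(s_i,\bar v_i)$. If $Y_i<s_i$ for all $i$, every CP sponsors on $j$. By (H1), ISP~$j$ then earns at least $x_j^*(r_j-\sum_is_i)$. Otherwise it earns at least zero, and $r_j\le R$. Summing over $j$, expected equilibrium ISP revenue is at least
\[
\E\sum_jx_j^*r_j-\sum_i\big(s_i+R\,\Pb(Y_i\ge s_i)\big).
\]
By (H2), it is at most $\E\sum_jx_j^*r_j-\sum_i\E V_i$. Hence
\[
\sum_i\E V_i\le\sum_i\big(s_i+R\,\Pb(Y_i\ge s_i)\big).
\]

Each $Y_i$ is a sum of independent terms in $[0,dR]$, because $\bar v_i\le R$. With $\alpha=1-\beta$, we have $e^\alpha-1\le\alpha(1+\alpha)$, and so
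\[
\E e^{\alpha Y_i/(dR)}\le e^{\alpha(1+\alpha)\E Y_i/(dR)}.
\]
Take $s_i=(1+\alpha)\E Y_i+(dR/\alpha)\ln(1/d)$. Markov's inequality gives $\Pb(Y_i\ge s_i)\le d$. Since $(1+\alpha)\beta=1-\alpha^2$,
\[
\alpha^2\sum_i\E V_i\le mRd\Big(1+\frac{\ln(1/d)}\alpha\Big),
\]
which gives the bound. \hfill$\square$

\textbf{[The spokes example]} Utilities differ by at most $3t/8$, so $x_j\ge5/(8n)$. One new sponsorship costs each rival at most $1/(8n(n-1))$. This gives (H3), and (H1) is immediate. For (H2), put $e_k=\sum_{i\notin M_k}\Delta_i$. Then
\begin{align*}
\sum_j(x_j-x_j^*)r_j&=\frac{\sum_k\sum_{j\ne k}e_k(f_j-f_k)}{n(n-1)t}\\
&\le\frac1{4n}\sum_ke_k\le\sum_kx_k\sum_{i\notin M_k}G_i .
\end{align*}

\end{document}
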